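# On Iterated Lorenz Curves: Chaos in the Multivariate Case

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lorenz curve is a distribution function, so the map that sends a law to its Lorenz curve can be iterated. In one dimension the iterates converge to a power law whose exponent is the golden section. For Arnold's bivariate Lorenz curve it has been conjectured that every starting law with a density is driven to the product of two such power laws. We prove that in every dimension $d\ge 2$ the typical behavior is the opposite. For a Baire-generic smooth positive density on the open unit cube, every copula is a limit point of the copulas of the iterates. Among the totally positive densities, and among the reverse regular ones, the generic limit set is the whole closed class of copulas with that sign of dependence. Moreover, any law on the cube with continuous marginals can be perturbed so that the iterates visit prescribed copulas at prescribed times. The perturbation and the errors are exponentially small in the gaps between these times. Every homeomorphism of a compact metric space embeds in the Lorenz map. We also prove two convergence theorems. The golden product attracts every bounded density on the cube with a positive limit at the upper corner, and a single fixed point attracts every bivariate countermonotone law on the square with continuous marginals.

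## 1 Introduction

The *Lorenz curve* is a standard tool in the study of inequality, stochastic orders and risk [1], [2]. It has several multivariate versions, including the *Lorenz zonoid* [10] and the surface introduced by Arnold [1]. Arnold's version is a distribution function (d.f.) on the unit cube, so the construction can be applied again to its own output.

For one variable the outcome of this iteration is known. Ignatov and Yordanov [7] proved that, for every non-negative starting law with a positive finite mean, the iterates converge to $x^\varphi$, where $\varphi=(1+\sqrt5)/2$. The question had also been raised in [8].

Yordanov [14] studies the multivariate problem, which is due to Ignatov. His Theorems 3 and 11 assert convergence to $G(x)=\prod_i x_i^\varphi$ for densities that are positive on the open cube and either totally positive or strictly reverse regular. His Conjecture 6 extends the assertion to all bivariate densities, and he suggests that only the *Fréchet–Hoeffding bounds* resist the passage to independence. On this view the Lorenz map is a device for removing dependence.

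We show that the map can produce any dependence at any sufficiently distant time, and that for a generic density it produces all of them. This disproves the conjecture. It also shows that Theorems 3 and 11 of [14] fail, as stated, for a generic smooth density satisfying their hypotheses. Our notion of genericity allows irregular behavior at the boundary of the cube. This is necessary: we prove that a bounded density with a positive limit at the upper corner is attracted to $G$, whatever its dependence. We also settle the iteration at the Fréchet–Hoeffding lower bound, which [14] treats under a sign condition and leaves open in general.

The closest precedents come from other limit theories. Doeblin [5] constructed universal laws for sums, and Green [6] studied partial attraction for maxima. Leonetti and Khorrami Chokami [11] showed that the domain of attraction of the multivariate extreme value laws is dense and meager. The statement on prescribed visits is modeled on Bowen's specification property [4]. Ataei and Forouzi [3] iterate rank-based reweightings of densities. Their operators use the current ranks, whereas the Lorenz map acts with a delay of one step. The perturbations in Section 4.1 follow the idea of *Stieltjes classes* in the moment problem [13].

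The paper is organized as follows. *Section 2* defines the iteration and rewrites it in fixed coordinates. *Section 3* proves the main theorem. *Section 4* analyzes laws near independence and at the Fréchet–Hoeffding bounds. *Section 5* gives a statistical consequence. The appendices contain the basic estimates and the proofs of the two convergence theorems.

## 2 Multivariate Lorenz curve iteration

Throughout, $d\ge2$, and we identify a law with its d.f. We write $\|\cdot\|$ for the uniform norm and $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$, so that $\|P-Q\|\le \mathrm{TV}(P,Q)$. Recall that weak convergence to a continuous d.f. is uniform. The independence, comonotone and bivariate countermonotone copulas are denoted by $\Pi$, $M$ and $W$. The *copy* of a law on a cube $[t,t']^d$ is its image under the increasing affine map of each coordinate from $[0,1]$ onto $[t,t']$. A law and its copy have the same copula.

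**Definition 1.** Let $\mathcal P$ be the set of laws on $[0,1]^d$ with continuous marginals. For $F\in\mathcal P$, let $F_i$ be the marginals, $T_i=F_i^{-1}$ their quantile functions, $C^F$ the copula, and $I(F)=\int\prod_i u_i\,dF>0$. Arnold's *Lorenz curve* of $F$ is
$$\mathcal LF(x)=\frac1{I(F)}\int_{[0,T_1(x_1)]\times\dots\times[0,T_d(x_d)]}\prod_i u_i\,dF(u),\qquad x\in[0,1]^d. \tag{1}$$
We put $L_n=\mathcal L^nF$, $C_n=C^{L_n}$ and $I_n=I(L_n)$ for $n\ge0$. A superscript indicates the starting law when needed.

Since the marginals are continuous, $\mathcal LF$ is obtained by reweighting $F$ by $\prod_i u_i$ and then passing to the ranks $F_i(u_i)$. Equivalently,
$$d\mathcal LF(u)=\frac1{I(F)}\prod_iT_i(u_i)\,dC^F(u). \tag{2}$$
In particular $\mathcal LF\in\mathcal P$. It will be more convenient to keep the original coordinates and change only the weights.

**Claim 2.** *Put $P_0=F$ and $H_{i,-1}(x)=x$. For $n\ge0$, let $H_{i,n}$ be the $i$-th marginal d.f. of $P_n$ and define*
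$$dP_{n+1}(x)=\frac1{I_n}\prod_iH_{i,n-1}(x_i)\,dP_n(x). \tag{3}$$
*Then $P_n$ is a probability measure equivalent to $F$, and its copula is $C_n$.*

**Proof.** We show inductively that $L_n$ is the law of $Y=(H_{i,n-1}(X_i))_i$ with $X\sim P_n$. This holds for $n=0$. If it holds for $n$, then $\prod_iY_i>0$ almost surely and $E\prod_i Y_i=I_n$. Hence $P_{n+1}$ is a probability measure equivalent to $P_n$.

Since $H_{i,n-1}$ is non-decreasing, the rank of $Y_i$ under $L_n$ is at least $H_{i,n}(X_i)$. Both variables are uniform, so they coincide almost surely. Thus $P_n$ has copula $C_n$. Reweighting by $\prod_iY_i$ and passing to ranks gives the statement for $n+1$. ∎

The following estimates are proved in *Appendix A*.

**Lemma 3.** *Let $F,F'\in\mathcal P$.*

(a) $\|C^F-C^{F'}\|\le(d+1)\|F-F'\|$.

(b) $\|\mathcal LF-\mathcal LF'\|\le\Lambda_d\|F-F'\|/I(F)$, *where $\Lambda_d$ depends only on $d$. Hence $L_n$ and $C_n$ depend continuously on $F$.*

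(c) *The map $F\mapsto P_n$ is continuous in total variation.*

(d) *The marginals of $L_{n+1}$ have densities bounded by $1/I_n$, and $I_nI_{n+1}\le1/2$.*

(e) *If $\inf_nI_n>0$, then $(L_n)$ is relatively compact in $\mathcal P$, and its set $\Omega$ of limit points satisfies $\mathcal L\Omega=\Omega$.*

We shall use one more elementary inequality twice.

**Claim 4.** *Let $0\le x<y\le1$, and let $H$ be a d.f. on $[0,1]$ with $H(y)>0$. Suppose that its density on $[0,y]$ is proportional to $aq$, where $a\ge0$ is non-decreasing, $0\le q\le B$, and $q\ge b$ on $[x,y]$. Then*
$$H(x)/H(y)\le1-(b/B)(y-x). \tag{4}$$

**Proof.** Monotonicity gives $\int_x^ya\ge(y-x)\int_0^ya$. Therefore $\int_x^yaq\ge(b/B)(y-x)\int_0^yaq$. ∎

**Definition 5.** For $\sigma\in\{-1,0,1\}$, let $\mathcal D_\sigma$ be the set of strictly positive $C^\infty$ probability densities $f$ on $(0,1)^d$ such that $\sigma\,\partial_i\partial_j\log f\ge0$ for all $i\ne j$. With $J_k=[\frac1{k+2},1-\frac1{k+2}]^d$, we give it the complete metric
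$$\int|f-g|+\sum_{k\ge1}2^{-k}\min\{1,\|\log f-\log g\|_{C^k(J_k)}\}.$$
A property is *generic* in $\mathcal D_\sigma$ if it holds on a dense $G_\delta$ set. We denote by $\mathcal C_\sigma$ the uniform closure of the set of copulas of members of $\mathcal D_\sigma$.

Thus $\mathcal D_0$ consists of all smooth positive densities, and $\mathcal C_0$ of all copulas. The sign condition says that $\sigma\log f$ is supermodular. So $\mathcal D_1$ and $\mathcal D_{-1}$ are the smooth totally positive ($MTP_2$) and reverse regular ($MRR_2$) densities [9].

For $\sigma=\pm1$ the strict inequalities are generic. Indeed, they define an open condition on each $J_k$, and they can be achieved by multiplying $f$ by $\exp(\delta\sigma\sum_{i<j}x_ix_j)$ with a small $\delta>0$ and normalizing.

## 3 Main result

**Theorem 6.** *Let $d\ge2$.*

(i) *Let $\sigma\in\{-1,0,1\}$. For a generic $f\in\mathcal D_\sigma$, the set of limit points of $(C_n)$ is exactly $\mathcal C_\sigma$. In particular $(L_n)$ does not converge, and for $\sigma=0$ every copula is a limit point.*

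(ii) *Let $F\in\mathcal P$, let $D_1,D_2,\dots$ be arbitrary copulas, and let $0=n_0<n_1<n_2<\cdots$ be integers with gaps $g_k=n_k-n_{k-1}$. There is a law $\tilde F$ with a density in $\mathcal D_0$ such that*
$$\|\tilde F-F\|\le15\cdot2^{-n_1/4},\qquad \|C^{\tilde F}_{n_k}-D_k\|\le16(d+1)\,2^{-\min(g_k,g_{k+1})/4}\quad(k\ge1). \tag{5}$$
*If $F$ has a density, the first bound can be achieved in total variation.*

By (3), $P_n$ differs from $P_0$ only by a product of functions of one variable. The idea is to place the desired law near the upper corner, already divided by the factors that it will acquire during the first $n$ steps. Those factors depend on the orbit itself, so we find them by a fixed point argument.

### 3.1 Steering the iteration

Fix $0<t<1$ and a finite measure $K$ on $[0,1]^d$ with atomless marginals and $K([0,t]^d)>0$. Let $w_1,\dots,w_d$ be bounded non-negative Borel functions equal to $1$ on $[0,t]$, and start the iteration from $dF\propto\prod_iw_i(x_i)\,dK$. By Claim 2, all the numbers $H_{i,j}(t)$ are positive, and
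$$dP_k\propto\prod_ia_{i,k}(x_i)\,dK,\qquad a_{i,k}(x)=w_i(x)\prod_{j=-1}^{k-2}\frac{H_{i,j}(x)}{H_{i,j}(t)}. \tag{6}$$

**Lemma 7.** *For every $n\ge1$ and $\kappa>0$, the functions $w_i$ can be chosen bounded away from zero and such that*
$$w_i=a_{i,0}\le a_{i,1}\le\dots\le a_{i,n}=\kappa\quad\text{on }(t,1]. \tag{7}$$

**Proof.** Let $K_i$ be the marginals of $K$. Let $\mathcal W\subset\prod_iL^1((t,1],K_i)$ consist of the $d$-tuples of non-increasing functions with values in $[0,\kappa]$. This set is convex, and it is compact by *Helly's selection principle* and dominated convergence.

Extend $w\in\mathcal W$ by $1$ on $[0,t]$, run the iteration, and put
$$\Phi(w)_i(x)=\kappa\prod_{j=-1}^{n-2}\frac{H_{i,j}(t)}{H_{i,j}(x)},\qquad t<x\le1.$$
These functions are non-increasing, at most $\kappa$, and at least $\kappa\prod_jH_{i,j}(t)>0$. Hence $\Phi$ maps $\mathcal W$ into itself.

The measure $\prod_iw_i\,dK$ depends continuously on $w$ in total variation, and its mass is at least $K([0,t]^d)$. By Lemma 3(c), each $H_{i,j}$ depends continuously on $w$ in the uniform norm. Since $H_{i,j}(x)\ge H_{i,j}(t)>0$ for $x>t$, the map $\Phi$ is continuous.

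*Schauder's theorem* gives a fixed point $w$, which we represent by the functions $\Phi(w)_i$. Then $a_{i,n}=\kappa$ on $(t,1]$. The inequalities in (7) hold because every ratio in (6) is at least $1$ there. ∎

### 3.2 Proof of Theorem 6(i)

First, every $C_n$ lies in $\mathcal C_\sigma$. By (3), the density of $P_n$ is $f$ times a product of continuous non-negative functions of one variable. Approximate these uniformly by smooth positive functions and normalize. This leaves the mixed derivatives of $\log f$ unchanged, so $P_n$ is an $L^1$ limit of members of $\mathcal D_\sigma$. By Lemma 3(a), $C_n\in\mathcal C_\sigma$.

Second, let $\mathcal D_\sigma^*$ consist of the $f\in\mathcal D_\sigma$ whose logarithm extends smoothly to the closed cube. It is dense in $\mathcal D_\sigma$, since the normalized functions $f(\delta+(1-2\delta)x)$ tend to $f$ as $\delta\to0$. So $\mathcal C_\sigma$ has a countable dense subset made of copulas of members of $\mathcal D_\sigma^*$. Fix $c\in\mathcal D_\sigma^*$ with copula $D$, a number $\varepsilon>0$ and an integer $N$. The set
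$$O=\{f\in\mathcal D_\sigma:\ \|C^f_n-D\|<\varepsilon\text{ for some }n\ge N\}$$
is open by Lemma 3(b). By *Baire's theorem*, it suffices to approximate a given $f\in\mathcal D_\sigma^*$ by members of $O$.

Third, we join $f$ and $c$. For $0<t<1$, with all operations taken coordinatewise, put
$$K(x)=f(x\wedge t)\,\frac{c\big((x-t)_+/(1-t)\big)}{c(0)}. \tag{8}$$
Then $K=f$ on $[0,t]^d$, and on $[t,1]^d$ it is proportional to the copy of $c$. There are constants $0<b\le B$, independent of $t$, with $b\le K\le B$. The function $\sigma\log K$ is supermodular, because non-decreasing changes of the individual coordinates preserve supermodularity.

Apply Lemma 7 to $K(x)\,dx$ with $\kappa=1$, and let $g=K\prod_iw_i$. Whatever the value of $n$,
$$g=f\ \text{ on }[0,t]^d,\qquad 0<g\le B,\qquad \sigma\log g\ \text{ is supermodular}. \tag{9}$$

Fourth, we show that the orbit of $g/\int g$ comes close to $D$ at step $n$. For $j\ge0$, the $i$-th marginal density of $P_j$ is proportional to $a_{i,j}q$, where $q$ is a weighted average of values of $K$ and so lies in $[b,B]$. On $[0,t]$ the function $a_{i,j}$ is non-decreasing. With $\theta=b/B$, Claim 4 gives
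$$H_{i,j}(x)/H_{i,j}(t)\le1-\theta(t-x),\qquad 0\le x\le t.$$
This also holds for $j=-1$. Consequently $a_{i,n}\le1$ everywhere, and
$$\int_0^ta_{i,n}(x)\,dx\le\int_0^t\big(1-\theta(t-x)\big)^n\,dx\le\frac1{\theta n}.$$
The function $K\prod_ia_{i,n}$ therefore has integral at most $dB/(\theta n)$ outside $(t,1]^d$. On $(t,1]^d$ it equals $K$, whose integral there is at least $b(1-t)^d$. By Claim 2 and Lemma 3(a),
$$\|C_n-D\|\le\frac{d(d+1)}{\theta^2(1-t)^d\,n}. \tag{10}$$

Fifth, we smooth $g$. Extend the bounded function $\log g$ to $\mathbb R^d$ by clipping each coordinate to $[0,1]$. Convolve with a non-negative mollifier, exponentiate, restrict to the cube and normalize. Clipping and convolution preserve supermodularity, so we obtain members of $\mathcal D_\sigma$. They tend to $g/\int g$ in $L^1$, and their logarithms converge with all derivatives on compact subsets of $(0,t)^d$.

Now let a neighborhood of $f$ be given. By (9), $\int|g-f|\to0$ as $t\to1$, uniformly in $n$. So we can fix $t$ such that, for every $n$, all sufficiently fine mollifications lie in this neighborhood. Next choose $n\ge N$ such that the right side of (10) is less than $\varepsilon$. By Lemma 3(b), all sufficiently fine mollifications also lie in $O$. Thus $O$ is dense.

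Finally, $\mathcal C_\sigma$ has more than one element, so by Lemma 3(a) the generic sequence $(L_n)$ does not converge. ∎

### 3.3 Proof of Theorem 6(ii)

For estimates that are uniform in the target, we replace (8) by an *ordinal sum* [12]. Let $F\in\mathcal P$ be concentrated on $[0,t]^d$, where $0<t<1$. Let $\beta$ be a finite measure on $(t,1]^d$ with atomless marginals, and let $F'$ be the normalization of $F+\beta$. Primes mark the objects belonging to $F'$. Then $P_j'$ is the normalization of
$$dR_j=\prod_i\prod_{l=-1}^{j-2}\frac{H'_{i,l}(x_i)}{H'_{i,l}(t)}\,d(F+\beta).$$

**Claim 8.** *We have $R_j=s_jP_j+\beta_j$, where $\beta=\beta_0\le\beta_1\le\cdots$ are measures on $(t,1]^d$, $s_0=1$, and $s_j=t^{-d}I_0\cdots I_{j-1}$ for $j\ge1$. The numbers $s_j$ do not depend on $\beta$, and*
$$s_n/s_j\le\sqrt2\cdot2^{-(n-j)/2},\qquad 0\le j\le n. \tag{11}$$

**Proof.** The formula for $R_j$ is clear for $j=0,1$. Suppose that it holds up to some $j\ge1$. The upper cube contributes nothing to the marginals on $[0,t]$, so $H'_{i,j-1}(x)/H'_{i,j-1}(t)=H_{i,j-1}(x)$ for $x\le t$. By (3), the lower part of $R_{j+1}$ is $s_jI_jP_{j+1}$. On the upper cube all the ratios are at least $1$, so $\beta_j$ increases.

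The dilation of $F$ by $1/t$ lies in $\mathcal P$. It has the same Lorenz curve as $F$, and its mixed moment is $t^{-d}I_0$. Applying Lemma 3(d) to it gives $s_{j+2}\le s_j/2$. Together with $s_{j+1}\le s_j$, this proves (11). ∎

**Lemma 9.** *Let $F$ be as above, let $\tilde D$ be the copy of a copula on $[t,t']^d$ with $t<t'\le1$, and let $0\le m<n$. There is a measure $\beta\le\sqrt2\cdot2^{-n/4}\tilde D$ for which*
$$\mathrm{TV}(P'_n,\tilde D)\le2^{-(n-m)/4},\qquad \mathrm{TV}(P'_j,P_j)\le\sqrt2\cdot2^{-(n-j)/4}\quad(0\le j\le m).$$

**Proof.** Apply Lemma 7 to $K=F+\tilde D$ with $\kappa^d=2^{(n-m)/4}s_n$, and let $d\beta=\prod_iw_i\,d\tilde D$. By (7), $\beta_j\le\kappa^d\tilde D$ for $j\le n$, with equality for $j=n$. Hence $\mathrm{TV}(P_n',\tilde D)\le s_n/\kappa^d$, which is the first bound. For $j\le m$, (11) gives
$$\mathrm{TV}(P'_j,P_j)\le\kappa^d/s_j\le\sqrt2\cdot2^{(n-m)/4-(n-j)/2}\le\sqrt2\cdot2^{-(n-j)/4}.$$
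The case $j=0$ of this estimate also gives the bound on $\beta$. ∎

We now construct $\tilde F$. Choose $t_0<1$ and a probability density $f_0\in C^\infty(\mathbb R^d)$, positive exactly on $(0,t_0)^d$, whose law is within $2^{-n_1/4}$ of $F$. If $F$ has a density, do this in total variation. Fix a sequence $t_0<t_1<\cdots$ tending to $1$.

Suppose that $f_{k-1}\ge f_0$ is smooth and positive exactly on $(0,t_{k-1})^d$, and let $F^{(k-1)}$ be its normalized law. Apply Lemma 9 to this law and the copy of $D_k$ on $[t_{k-1},t_k]^d$, with $m=n_{k-1}$ and $n=n_k$. This gives $\beta$ and $F'$. Put
$$f_k=f_{k-1}+\Big(\int f_{k-1}\Big)b_k+e_k,$$
where:

- $b_k\ge0$ is smooth, has compact support in $(t_{k-1},t_k)^d$, and has mass at most that of $\beta$;
- $e_k\ge 0$ is smooth and positive exactly on $(0,t_k)^d$, with $\|e_k\|_{C^k}\le2^{-k-n_k}$.

By Lemma 3(b), we can take $b_k$ so close to $\beta$ in the weak sense, and $e_k$ so small, that the copulas $C_j^{(k)}$ of the orbit of $F^{(k)}$ are within $2^{-n_k/4}$ of $C'_j$ for all $j\le n_k$. Lemmas 9 and 3(a) then give
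$$\begin{aligned}
\mathrm{TV}(F^{(k)},F^{(k-1)})&\le2\cdot2^{-n_k/4},\\
\|C^{(k)}_{n_k}-D_k\|&\le2(d+1)\,2^{-g_k/4},\\
\|C_j^{(k)}-C_j^{(k-1)}\|&\le2(d+1)\,2^{-(n_k-j)/4}\qquad(j\le n_{k-1}).
\end{aligned}\tag{12}$$

We have $\int f_k\le(1+2\cdot2^{-n_k/4})\int f_{k-1}$, so $f_k$ increases to an integrable function. On a compact subset of $(0,1)^d$ only finitely many $b_k$ are non-zero, and $\sum_ke_k$ converges with all derivatives. Hence the limit is smooth and positive on $(0,1)^d$.

Let $\tilde F$ be its normalized law. Then $F^{(k)}\to\tilde F$ in total variation, so $C_j^{(k)}\to C_j^{\tilde F}$ for every $j$. Since $\sum_{r\ge0}2^{-r/4}<7$, summing the first line of (12) gives the first bound in (5). The other two lines give
$$\|C^{\tilde F}_{n_k}-D_k\|\le2(d+1)\Big(2^{-g_k/4}+\sum_{l>k}2^{-(n_l-n_k)/4}\Big)\le2(d+1)\big(2^{-g_k/4}+7\cdot2^{-g_{k+1}/4}\big).$$
This completes the proof. ∎

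### 3.4 The role of the upper corner

The argument for Theorem 3 of [14] evaluates the initial copula density at the limit of the compounded inverse marginals, and then cancels this value. That limit can be the corner $\mathbf 1=(1,\dots,1)$, where a density on the open cube need not have a finite positive limit. For a bounded density that does have one, no dependence assumption is needed.

**Theorem 10.** *If $F$ has a bounded density $f$ on $[0,1]^d$, and $f(x)$ tends to a positive limit as $x\to\mathbf 1$, then $L_n\to G$ uniformly.*

The proof is in *Appendix B*. The theorem covers $\mathcal D_\sigma^*$. Together with Theorem 6, it shows that the densities attracted to $G$ form a dense but meager subset of each $\mathcal D_\sigma$.

**Remark 11.** The limit at the corner must be positive. In Theorem 6(ii), take a dense sequence of copulas $D_k$ with bounded densities, and let $n_k$ and $g_k$ grow fast enough. The bound on $\beta$ in Lemma 9 then allows $b_k\le2^{-k}$ for $k\ge2$. The resulting density is continuous on the closed cube and vanishes at $\mathbf 1$, and every copula is a limit point of its sequence $(C_n)$.

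**Remark 12.** The exponential order of the first bound in (5) cannot be improved. Since $\mathcal LG=G$ and $I(G)=\varphi^{-d}$, Lemma 3 gives
$$\|C_n^{\tilde F}-\Pi\|\le(d+1)(\Lambda_d\varphi^d)^n\,\|\tilde F-G\|.$$
So a perturbation of $G$ that is superexponentially small in $n$ leaves $C_n$ close to $\Pi$.

## 4 Analysis of special dependence cases

### 4.1 Near independence

The orbits above make large excursions in the space of copulas. Complicated dynamics also occur arbitrarily close to $G$, with marginals that never move.

**Theorem 13.** *Let $d\ge2$, let $S$ be a homeomorphism of a compact metric space $Z$, and let $0<\varepsilon<1$. There is an injective map $z\mapsto F_z$ from $Z$ to $\mathcal P$, continuous in total variation, such that*
$$\mathcal LF_z=F_{Sz}\qquad(z\in Z).$$
*Every $F_z$ has marginals $x^\varphi$ and a real-analytic density on $(0,1)^d$, and $|dF_z/dG-1|\le\varepsilon$.*

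In particular, every neighborhood of $G$ contains periodic orbits of all periods, a Hilbert cube of fixed points, and a compact invariant set of infinite topological entropy.

**Proof.** In each coordinate use the variable $y=\log_\varphi(-\log x)$. Let $Y$ be the logarithm to base $\varphi$ of a standard exponential variable. Under the d.f. $x^{\varphi^r}$, the variable $y$ has the law of $Y-r$. In particular, the marginals of $G$ correspond to $r=1$.

Since $\varphi+1=\varphi^2$, reweighting by $x$ changes $r=1$ into $r=2$. The rank map $x\mapsto x^\varphi$ becomes $y\mapsto y+1$. Therefore, if the law $h(y)\,dG$ has marginals $x^\varphi$, then
$$\mathcal L\big(h(y)\,dG\big)\propto h(y-\mathbf 1)\,dG. \tag{13}$$
It remains to find perturbations whose translates all leave the marginals unchanged.

For bounded $v$ put $\hat v(r)=E\,v(Y-r)$, and let
$$\gamma(\tau)=Ee^{i\tau Y}=\Gamma(1+i\tau/\log\varphi)\ne0.$$
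The transform of $e^{i\tau y}$ is $\gamma(\tau)e^{-i\tau r}$. For $j\ge1$, set $\tau_j=(2j-1)\pi$ and
$$\psi_j(y)=\sin\big(\tau_jy-\arg\gamma(\tau_j)\big).$$
Then $\psi_j(y-1)=-\psi_j(y)$, and $\hat\psi_j(r)=-|\gamma(\tau_j)|\sin(\tau_jr)$ vanishes on $\mathbb Z$.

Next define the real function
$$\chi(y)=\frac1{4\pi}\int_{-4\pi}^{4\pi}\Big(1-\frac{|\tau|}{4\pi}\Big)\frac{e^{i\tau(y+1/2)}}{\gamma(\tau)}\,d\tau.$$
By Fubini's theorem,
$$\hat\chi(r)=\Big(\frac{\sin2\pi(r-1/2)}{2\pi(r-1/2)}\Big)^2.$$
So $\hat\chi(1/2)=1$, and $\hat\chi$ vanishes at all other points of $\frac12\mathbb Z$. The function $\chi$ is entire, and two integrations by parts show that $\chi(y)=O(|y|^{-2})$ in every horizontal strip.

Choose continuous functions $\xi_j:Z\to[-1,1]$ that separate points, and put
$$v_{j,z}(y)=\sum_{k\in\mathbb Z}(-1)^k\xi_j(S^kz)\,\chi(y+k),\qquad h_z(y)=1+a\sum_{j\ge1}2^{-j^2}\psi_j(y_1)\,v_{j,z}(y_2).$$
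The series converge locally uniformly for complex arguments, so $h_z$ is analytic. For real arguments the $v_{j,z}$ are uniformly bounded, so $|h_z-1|\le\varepsilon$ for a small $a>0$. Let $dF_z=h_z\,dG$.

Since $\hat\psi_j(1)=\hat v_{j,z}(1)=0$, integrating out either of the first two variables removes the perturbation. Hence $F_z$ is a probability law with marginals $x^\varphi$. Shifting the index $k$ gives $h_z(y-\mathbf1)=h_{Sz}(y)$, so (13) yields $\mathcal LF_z=F_{Sz}$. Continuity in $z$ follows by dominated convergence.

Finally, the $\psi_j$ are orthogonal on $[0,2]$, so $h_z$ determines every $v_{j,z}$. It therefore determines $\hat v_{j,z}(1/2)=\xi_j(z)$ for all $j$, and hence $z$. ∎

**Example 14.** For $d=2$ and $0<|a|<1$, (13) shows that
$$f(x_1,x_2)=\varphi^2(x_1x_2)^{\varphi-1}\big[1+a\,\psi_1(y_1)\psi_1(y_2)\big]$$
is the density of a fixed point with dependent coordinates. It is bounded, and it is bounded away from zero near $\mathbf1$. So the existence of the limit in Theorem 10 cannot be dropped either. The absolute value of its *Spearman's rho* is at most $3|\gamma(\pi)|^2<2\cdot10^{-7}$, so this coefficient barely distinguishes it from $G$.

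### 4.2 Fréchet–Hoeffding lower bound

Let $d=2$ and $C^F=W$. By (2), $L_n$ is concentrated on the line $x_1+x_2=1$ for $n\ge1$. With $p(y)=y(1-y)$, its first marginal $U_n$ satisfies the recursion considered in [14]:
$$U_{n+1}(x)=\frac1{I_n}\int_0^xp\big(U_n^{-1}(v)\big)\,dv,\qquad I_n=\int_0^1p\,dU_n. \tag{14}$$

**Theorem 15.** *The recursion (14) has exactly one fixed point $U_*$ among the continuous d.f.s on $[0,1]$, and $U_*(x)+U_*(1-x)=1$. For every bivariate $F\in\mathcal P$ with copula $W$,*
$$L_n(x_1,x_2)\longrightarrow\max\{U_*(x_1)+U_*(x_2)-1,\,0\}\quad\text{uniformly}.$$

The analysis in [14, Appendix C.1] requires the defect $U_n(x)+U_n(1-x)-1$ to have a constant sign in $x$ from some step on. The proof in *Appendix C* needs no such condition.

### 4.3 Discussion

The copulas $W$, $\Pi$ and $M$ are all preserved by the Lorenz map. A generic orbit spends very long stretches near each of them.

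**Corollary 16.** *Let $d=2$. For a generic $f\in\mathcal D_0$, every $D\in\{W,\Pi,M\}$ and every $\varepsilon>0$, the set $\{n:\|C_n-D\|<\varepsilon\}$ has upper density one.*

**Proof.** Fix $D$, $\varepsilon$ and $N$. Consider the condition that, for some $N'\ge N$, more than $(1-\varepsilon)N'$ of the indices $1\le n\le N'$ satisfy $\|C_n-D\|<\varepsilon$. It is open in $\mathcal P$, so it suffices to show that it holds on a dense subset of $\mathcal D_0$.

Given $f\in\mathcal D_0$, let $F'\propto f1_{[0,t]^2}+\delta\tilde D$, where $\tilde D$ is the copy of $D$ on $[t,1]^2$. In Claim 8 we have $s_n\to0$, while $\beta_n$ increases. The normalization of $\beta_n$ has copula $D$, since product weights preserve comonotonicity, countermonotonicity and independence. Hence $C'_n\to D$, and $F'$ satisfies the condition.

The condition therefore holds for the normalization of $f\zeta+b$, for suitable smooth $\zeta$ and $b$. Here $0<\zeta\le1$ equals $1$ on $[0,t]^2$ and approximates the indicator of this square, while $b\ge0$ has compact support in $(t,1)^2$ and approximates $\delta\tilde D$ weakly. These densities tend to $f$ in $\mathcal D_0$ as $t\to1$ and $\delta\to0$. ∎

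Thus averaging does not restore convergence. Generically, the Cesàro means of Spearman's rho along the orbit have lower limit $-1$ and upper limit $1$.

## 5 Applications

In [14, Section 6] the iteration is proposed for removing dependence from data and for model diagnostics. Theorem 10 supports the first use for bounded densities with a positive limit at the upper corner. Without an assumption at the corner, the high iterates cannot be estimated uniformly from a sample.

**Corollary 17.** *Let $\hat C$ be any estimator of $C_n$ based on $N$ independent observations from a density $f\in\mathcal D_0$. If $d$ is fixed and $n-4\log_2N\to\infty$, then*
$$\sup_{f\in\mathcal D_0}E_f\|\hat C-C_n^f\|\ge\tfrac14-o(1).$$

**Proof.** Apply Theorem 6(ii) twice to the uniform law, with $n_k=kn$. In one case take $D_1=M$. In the other take a copula whose first two coordinates are countermonotone, which is at distance at least $1/2$ from $M$.

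The laws of the two samples are within $30N2^{-n/4}=o(1)$ in total variation. The two copulas $C_n$ are at distance at least $1/2-o(1)$. Integrating the triangle inequality against the minimum of the two sample densities shows that the sum of the two risks is at least $1/2-o(1)$. ∎

## 6 Conclusion

The univariate Lorenz map has a single global attractor. In every higher dimension, the copulas of a generic smooth orbit accumulate on all copulas, and a sign restriction on the dependence only confines them to the corresponding class. Convergence to the golden product can be guaranteed by regularity at the upper corner. We have not described the marginals along a generic orbit, nor classified all fixed points. It would be interesting to know whether, for $d=2$, the marginals of $L_n$ are asymptotically determined by $C_n$.

## Appendix A

In this appendix we prove Lemma 3.

(a) Given $u$, choose $x$ with $F_i(x_i)=u_i$ for all $i$. Then $C^F(u)=F(x)$ and $C^{F'}((F_i'(x_i))_i)=F'(x)$. The bound follows because a copula is $1$-Lipschitz in each variable.

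(b) Put $N_F(x)=\int_{[0,x]}\prod_iT_i\,dC^F$, so that $\mathcal LF=N_F/N_F(\mathbf1)$. Replacing each $T_i$ by $T_i'$ changes the integral by at most
$$\sum_i\int_0^1|T_i-T_i'|=\sum_i\int_0^1|F_i-F'_i|\le d\|F-F'\|.$$
The function $1_{[0,x]}\prod_iT_i'$ is an average of indicators of boxes. So replacing $C^F$ by $C^{F'}$ changes the integral by at most $2^d\|C^F-C^{F'}\|$. Since $\|\mathcal LF-\mathcal LF'\|\le2\|N_F-N_{F'}\|/I(F)$, we may take $\Lambda_d=2d+2^{d+1}(d+1)$.

(c) This follows by induction from (3). Convergence in total variation implies uniform convergence of the marginal d.f.s, and the normalizers are positive.

(d) By (2), $dL_{n+1}\le I_n^{-1}dC_n$, which bounds the marginal densities. A density on $[0,1]$ bounded by $1/I_n$ has mean at most $1-I_n/2$. Since $I_{n+1}$ is at most the mean of the first marginal of $L_{n+1}$, we get $I_nI_{n+1}\le I_n(1-I_n/2)\le1/2$.

(e) By (d), the functions $L_n$, $n\ge1$, are uniformly Lipschitz. The *Arzelà–Ascoli theorem* gives relative compactness in $\mathcal P$. Continuity of $\mathcal L$ gives $\mathcal L\Omega\subset\Omega$. If $L_{n_k}\to L$, then any limit point of $(L_{n_k-1})$ is a preimage of $L$ in $\Omega$. ∎

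## Appendix B

In this appendix we prove Theorem 10. Let $\pi_{i,n}$ be the law on $[0,1]$ whose density is proportional to the non-decreasing function $a_{i,n}=\prod_{j=-1}^{n-2}H_{i,j}$. Let $\pi_n$ be the product of these laws. By (3), $dP_n\propto f\,d\pi_n$.

**Step 1: concentration at the corner.** Choose $b,B,\delta>0$ such that $f\le B$ everywhere and $f\ge b$ on $(1-\delta,1)^d$. Monotonicity gives $\pi_{i,n}([1-\delta,1])\ge\delta$. So the $i$-th marginal density of $P_n$ is proportional to $a_{i,n}q$, where $q\le B$ everywhere and $q\ge b\delta^{d-1}$ on $(1-\delta,1)$.

For $1-\delta<x<y<1$, Claim 4 bounds $H_{i,n}(x)/H_{i,n}(y)$ by a constant less than $1$, uniformly in $n\ge 0$. Therefore
$$\pi_{i,n}([0,x])\le\frac{a_{i,n}(x)}{(1-y)\,a_{i,n}(y)}\longrightarrow0.$$
Thus $\pi_n$ concentrates at $\mathbf1$. Since $f$ is bounded and has a positive limit there, $\mathrm{TV}(P_n,\pi_n)\to0$. By Lemma 3(a), $C_n\to\Pi$.

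**Step 2: compactness.** The density of $\pi_{i,n}$ with respect to $\pi_{i,n-1}$ is non-decreasing, so $\pi_{i,n}$ is stochastically larger. By (3) and Step 1,
$$I_n=\prod_i\int_0^1\pi_{i,n-1}([0,x])\,d\pi_{i,n}(x)+o(1)\ge2^{-d}+o(1).$$
Lemma 3(e) applies, and $\Omega$ consists of product laws.

**Step 3: the marginals.** On product laws, $\mathcal L$ acts in each coordinate as the univariate Lorenz map. Put $\alpha_1=1$ and $\alpha_{m+1}=1+1/\alpha_m$, so that $\alpha_m\to\varphi$. By [7, proof of Theorem 1], for $m\ge2$ the $m$-th univariate iterate of any non-negative law with a positive finite mean lies between $x^{\alpha_{m-1}}$ and $x^{\alpha_m}$. Since $\Omega=\mathcal L^m\Omega$ for all $m$, we conclude that $\Omega=\{G\}$. ∎

## Appendix C

In this appendix we prove Theorem 15. For $n\ge2$, let $u_n$ be the density of $U_n$. The first lemma is essentially the layer-cake estimate of [14, Appendix D.2].

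**Lemma 18.** *For $n\ge1$, $I_{n+1}\ge\min\{5I_n/3,\,5/48\}$.*

**Proof.** The density $u_{n+1}$ is unimodal and bounded by $B=1/(4I_n)$. Its superlevel sets are intervals with lengths $\ell(s)$, where $\int_0^B\ell(s)\,ds=1$. The integral of $p$ over an interval of length $\ell$ is at least $\ell^2/2-\ell^3/3$. For $0<r\le1/4$,
$$\frac{\ell^2}2-\frac{\ell^3}3\ge r(1-r)\ell-\Big(\frac{r^2}2-\frac{2r^3}3\Big),$$
because the difference is $(\ell-r)^2(3-4r-2\ell)/6$. Take $r=\min\{4I_n,1/4\}$, so that $B\le1/r$, and integrate over $s\in[0,B]$. This gives $I_{n+1}\ge r/2-r^2/3\ge5r/12$. ∎

Hence $\inf_nI_n>0$, and the densities $u_n$ are uniformly bounded. The next lemma adapts the Chebyshev argument of [14, Appendix C.1.1]. We apply it to the variation of the symmetry defect, which is monotone whatever the sign of the defect.

**Lemma 19.** *$U_n(x)+U_n(1-x)-1\to0$ uniformly.*

**Proof.** For $n\ge2$ and $0\le s\le1/2$, put
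$$V_n(s)=\int_0^s|u_n(v)-u_n(1-v)|\,dv.$$
Then $|U_n(s)+U_n(1-s)-1|\le V_n(s)$. Let $E_s=(U_n(s),U_n(1-s)]$. Since $p(y)=\int_0^{1/2}(1-2s)1_{\{s<y\le1-s\}}\,ds$, we have
$$I_nu_{n+1}(v)=\int_0^{1/2}(1-2s)1_{E_s}(v)\,ds,\qquad I_n=\int_0^{1/2}(1-2s)|E_s|\,ds.$$

Write $E_s=(\frac12-\alpha,\frac12+\beta]$. For almost every $v\le1/2$, the values $1_{E_s}(v)$ and $1_{E_s}(1-v)$ differ exactly when $\frac12-v$ lies between $|\alpha|$ and $|\beta|$. Hence
$$\int_0^{1/2}\big(\tfrac12-v\big)\,|1_{E_s}(v)-1_{E_s}(1-v)|\,dv=\frac{|\alpha^2-\beta^2|}2\le\frac{|E_s|\,V_n(s)}2.$$
By Fubini's theorem,
$$2\int_0^{1/2}V_{n+1}\le\frac{\int_0^{1/2}(1-2s)|E_s|V_n(s)\,ds}{\int_0^{1/2}(1-2s)|E_s|\,ds}\le4\int_0^{1/2}(1-2s)V_n(s)\,ds.$$
The last step is *Chebyshev's integral inequality*, which applies because $|E_s|$ decreases and $V_n$ increases. Integration by parts turns the right side into
$$2\int_0^{1/2}V_n-\int_0^{1/2}2s(1-2s)\,dV_n(s).$$
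Summing over $n$ shows that $\int_0^{1/2}s(1-2s)\,dV_n(s)\to0$. The derivatives $V_n'$ are uniformly bounded, so $V_n(1/2)\to0$. ∎

By Lemmas 18, 19 and 3(e), the limit points of $(U_n)$ form a compact set $\Omega$ of symmetric continuous d.f.s, and (14) maps $\Omega$ onto itself. Following [14, Appendix C.1.2], we reduce to one half of the interval. Encode a symmetric $U$ by the d.f. $A(x)=2U(x/2)$ on $[0,1]$. With $\eta(x)=x(2-x)$, the recursion becomes
$$A^+(x)=\frac1{m_A}\int_0^x\eta(A^{-1}(v))\,dv,\qquad m_A=\int_0^1\eta\,dA=\int_0^1\eta'(1-A).$$
For two such d.f.s, define
$$\Delta(A,B)=\int_0^1\eta'|A-B|=\int_0^1|\eta(A^{-1})-\eta(B^{-1})|,\qquad \rho(A,B)=\frac{\Delta(A,B)^2}{m_Am_B}.$$
The two expressions for $\Delta$ compute the same weighted area between the graphs of $A$ and $B$.

**Lemma 20.** *If $A\ne B$, then $\rho(A^+,B^+)<\rho(A,B)$.*

**Proof.** Put $e=\eta(A^{-1})-\eta(B^{-1})$. Then
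$$m_A\big(A^+(x)-B^+(x)\big)=\int_0^1e(v)\big(1_{\{v\le x\}}-B^+(x)\big)\,dv.$$
It follows that $m_A\Delta(A^+,B^+)\le\int_0^1|e|\,k$, where
$$k(v)=\int_0^v\eta'B^++\int_v^1\eta'(1-B^+).$$

The function $B^+$ is convex, so $B^+(x)\le x$ and $m_{B^+}\ge2/3$. Thus $k(0)=m_{B^+}>1-m_{B^+}=k(1)$. Also $k'=\eta'(2B^+-1)$ is first negative and then non-negative. Therefore $k(v)<m_{B^+}$ for every $v>0$, and
$$m_A\Delta(A^+,B^+)<m_{B^+}\Delta(A,B).$$
Exchange $A$ and $B$, and multiply the two inequalities. ∎

We can now finish the proof of Theorem 15. The continuous function $\rho$ attains its maximum on $\Omega\times\Omega$, and the maximizing pair has the form $(A^+,B^+)$ with $A,B\in\Omega$. If the maximum were positive, Lemma 20 would make $\rho(A,B)$ larger still. So $\Omega$ is a single point, and $U_n$ converges uniformly to a symmetric fixed point.

By Lemma 20 there is only one symmetric fixed point $U_*$. Every continuous fixed point is the limit of its own orbit, so it equals $U_*$. Finally,
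$$L_n(x_1,x_2)=\max\{U_n(x_1)-U_n(1-x_2),\,0\},$$
and the symmetry of $U_*$ gives the stated limit. ∎
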